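# Sharp Error Bounds for the Nyström Method with Kernel K-means++ Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case error of the rank $K$ Nyström approximation built from $K+\Delta$ kernel K-means++ samples, for all $K,\Delta\ge1$. Oglic & Gärtner (2017) bound the relative Frobenius error of this method by $8(\ln(K+1)+2)(\sqrt{n-K}+\Theta_K)$, where $\Theta_K$ is a normalized clustering cost. The best available K-means++ guarantees reduce the logarithmic factor to a constant under oversampling, but no further. We prove the bound $1+80\rho\,(\sqrt{n-K}+\Theta_K)$, where $\rho=\ln(eK/\Delta)/\sqrt\Delta$ for $\Delta\le K$ and $\rho=\sqrt K/\Delta$ for $\Delta\ge K$. We then give a bound for every unitarily invariant norm and construct a matrix on which all these rates are attained simultaneously.

## 1. Introduction

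The Nyström method replaces an $n\times n$ kernel matrix by a low-rank matrix computed from the columns of a few instances, called landmarks (Williams & Seeger, 2001). Its accuracy depends on how the landmarks are chosen, and clustering has performed particularly well in experiments (Zhang et al., 2008; Kumar et al., 2012). Oglic & Gärtner (2017) proposed drawing the landmarks by K-means++ sampling (Arthur & Vassilvitskii, 2007) in the kernel feature space, and proved the first relative error bound for this choice.

Their analysis bounds the Frobenius norm of the residual by its trace, and the trace by the clustering potential of the landmarks. The expected potential of K-means++ is now understood very precisely (Makarychev et al., 2020; Kaplan & Naori, 2026; Reddy, 2026). However, additional landmarks may barely reduce the potential, so this route cannot show that they reduce the error by more than a logarithmic factor.

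We analyze the residual matrix directly. After fixing notation (Section 2), we show that the unmodified sampling scheme removes large eigenvalues of the residual even when the potential stalls (Section 3). With $K+\Delta$ landmarks, this improves on the best potential-based bound by a factor of order $\max\{\sqrt\Delta,\Delta/\sqrt K\}$ in the Frobenius norm. A matching lower bound shows that no further improvement in order is possible. Section 4 compares the results with other landmark selection strategies, and Appendix A contains the proofs.

## 2. Nyström Method

In this section, we describe the approximation as a projection and collect the properties of its residual that we need.

Let $H\in\mathbb R^{n\times n}$ be a positive semidefinite kernel matrix. Everything below depends on the feature vectors only through $H$, so we take them to be the columns $x_1,\dots,x_n$ of $X=H^{1/2}$. For a landmark set $S\subseteq\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{x_i:i\in S\}$. The Nyström approximation and its residual are (e.g., Gittens, 2011)

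$$\tilde H(S)=H_{\cdot S}H_{SS}^{\dagger}H_{S\cdot}=XP_SX,\qquad R(S)=X(I-P_S)X .$$

The residual is positive semidefinite and decreases in the semidefinite order as $S$ grows. Write $S+i=S\cup\{i\}$. If $R=R(S)$ and $R_{ii}>0$, one Gram–Schmidt step gives

$$R(S+i)=R^{1/2}(I-u_iu_i^\top)R^{1/2},\qquad u_i=(R^{1/2})_{\cdot i}/\sqrt{R_{ii}},\tag{1}$$

where $u_i$ is a unit vector.

We write $\|\cdot\|_p$ for the Schatten $p$-norm, so $p=1,2,\infty$ give the trace, Frobenius and operator norms. Eigenvalues $\lambda_j(\cdot)$ are listed in descending order. For $1\le K<n$, let $\Pi$ be the projection onto the top $K$ eigenvectors of $H$. Then $H_K=\Pi H$ is a best rank $K$ approximation of $H$.

The rank $K$ Nyström approximation $\tilde H_K$ is the corresponding spectral truncation of $\tilde H$. Since $0\preceq\tilde H\preceq H$, we have $\lambda_j(\tilde H)\le\lambda_j(H)$ for all $j$. Hence every unitarily invariant norm $\|\cdot\|_\star$ satisfies

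$$\|R\|_\star\le\|H-\tilde H_K\|_\star\le\|R\|_\star+\|H-H_K\|_\star .\tag{2}$$

## 3. Kernel K-means++ Landmarks

We first recall the sampling scheme and state two propositions, on the decay of the residual and on truncation. Together with known clustering guarantees, they give the main theorem. We then treat other norms and show that the rates are sharp.

For nonempty $S$, put

$$D_i(S)=\min_{j\in S}\|x_i-x_j\|^2,\qquad \phi(S)=\sum_{i=1}^nD_i(S).$$

Let $\phi_k^*$ be the optimal $k$-means potential, with arbitrary centers in the feature space. Kernel K-means++ starts from a uniformly random singleton $S_1$ and sets $S_{s+1}=S_s+i$ with probability $D_i(S_s)/\phi(S_s)$. If $\phi(S_s)=0$, we set $S_{s+1}=S_s$. The number of landmarks is denoted by $\ell$, and $\tilde H=\tilde H(S_\ell)$.

A point is at least as close to the span of the landmarks as to any one of them. Thus

$$R(S)_{ii}\le D_i(S)\quad\text{for every }i.\tag{3}$$

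Summing over $i$ gives $\operatorname{tr}R(S)\le\phi(S)$, on which the earlier analysis rests. We also use (3) term by term, as a lower bound on the sampling probabilities.

**Proposition 1.** *For $1\le s\le\ell$ and every fixed positive semidefinite matrix $G$,*

$$\mathbb E\|R(S_\ell)\|_2\le\frac{\mathbb E\,\phi(S_s)}{\sqrt{\ell-s+1}},\qquad \mathbb E\|G^{1/2}R(S_\ell)G^{1/2}\|_2\le\frac{2\|G\|_2\,\mathbb E\,\phi(S_s)}{\ell-s+2}.$$

The second bound decays faster but concerns only a weighted residual. The next proposition shows that one particular weight controls the entire rank $K$ error.

**Proposition 2.** *Let $G=\Pi+\sqrt K\,(H-H_K)/\|H-H_K\|_2$, with $G=\Pi$ if $H=H_K$. Then $\|G\|_2\le\sqrt{2K}$ and, for every landmark set,*

$$\|H-\tilde H_K\|_2\le\|H-H_K\|_2+2\|G^{1/2}RG^{1/2}\|_2 .$$

We need the following known facts about the sampling scheme.

**Theorem 3.** *For every finite Euclidean data set and every $k\ge1$, the following hold.*

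*(i) [Reddy (2026), Corollary 1.2] $\mathbb E\,\phi(S_k)\le(2\ln k+4)\,\phi_k^*$.*

*(ii) [Kaplan & Naori (2026), Theorems 4.5 and 4.14] For $j\ge1$, with $W$ the Lambert function,*

$$\mathbb E\,\phi(S_{k+j})\le\tfrac{3+\sqrt5}{2}\Big(1+W\big(\tfrac{k-1}{ej}\,e^{1/(2j)}\big)\Big)\phi_k^* .$$

*(iii) [Makarychev et al. (2020), Section 4] Let $S$ be nonempty, and let $\mathcal P$ be a set of instances with centroid $c$ and $\sum_{i\in\mathcal P}D_i(S)>0$. If $i\in\mathcal P$ is drawn with probability proportional to $D_i(S)$, then*

$$\mathbb E\sum_{h\in\mathcal P}D_h(S+i)\le5\sum_{h\in\mathcal P}\|x_h-c\|^2 .$$

Since $W(x)\le\ln(1+x)$, parts (i) and (ii) give $\mathbb E\,\phi(S_{k+j})\le\alpha(k,j)\phi_k^*$, where

$$\alpha(k,0)=2\ln k+4,\qquad\alpha(k,j)=2.62\Big(1+\ln\big(1+\tfrac{k-1}{j}\big)\Big)\quad(j\ge1).$$

Using the older bounds of Makarychev et al. (2020) in place of (i) and (ii) would change only the constants below.

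Whenever $\ell=K+\Delta$ with $\Delta\ge1$, we write

$$m=\min\{K,\Delta\},\qquad L=\ln(eK/m),\qquad\rho=\frac{L\sqrt m}{\Delta}.$$

**Theorem 4.** *Let $H$ be any kernel matrix, approximated using $\ell$ kernel K-means++ landmarks. For all integers $k\ge1$ and $j\ge0$ with $r=\ell-k-j+1\ge1$,*

$$\mathbb E\|H-\tilde H_K\|_2\le\|H-H_K\|_2+\alpha(k,j)\,\phi_k^*\,\min\Big\{\frac1{\sqrt r},\frac{4\sqrt{2K}}{r}\Big\}.\tag{4}$$

*In particular, if $\ell=K+\Delta$ with $\Delta\ge1$, then*

$$\mathbb E\|H-\tilde H_K\|_2\le\|H-H_K\|_2+80\,\rho\,\phi^*_{K+1}.\tag{5}$$

*Without truncation, for every $\ell\ge1$,*

$$\mathbb E\|H-\tilde H\|_2\le14\,\phi^*_{\lceil\ell/2\rceil}/\sqrt\ell .\tag{6}$$

Following Oglic & Gärtner (2017), let $C^*$ be an optimal clustering with $K+1$ centers. Let $\phi(C^*\mid U_K)$ be its potential after the data and the centers are projected onto the top $K$ left singular vectors of $X$. Put $\Theta_K=\phi(C^*\mid U_K)/\|H-H_K\|_2$.

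**Corollary 5.** *If $H\ne H_K$ and $\ell=K+\Delta$ with $\Delta\ge1$, then*

$$\mathbb E\left[\frac{\|H-\tilde H_K\|_2}{\|H-H_K\|_2}\right]\le1+\min\Big\{\frac{2\ln(K+1)+4}{\sqrt\Delta},\ 80\rho\Big\}\big(\sqrt{n-K}+\Theta_K\big).$$

Theorem 5 of Oglic & Gärtner (2017) corresponds to $\Delta=1$, and the bound above is smaller than theirs for every $\Delta\ge1$. At $\Delta=1$, the gain is a constant factor inherited from Reddy (2026). The polynomial decay in $\Delta$ is new. With $2K$ landmarks, for example, the factor of order $\ln K$ becomes a factor of order $1/\sqrt K$.

Bound (6) gives a gain without extra landmarks. For $\ell=K$, the matrix $\tilde H$ already has rank at most $K$. Then (6) improves on the order $\phi^*_{K+1}\ln K$ by a factor of order $\sqrt K\ln K$ whenever $\phi^*_{\lceil K/2\rceil}\in\mathcal O(\phi^*_{K+1})$.

We now turn to other norms. Put $a_j=\ln(eK/j)$ and define the $n\times n$ matrix

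$$A=\operatorname{diag}(a_1,\dots,a_m,0,\dots,0).$$

**Theorem 6.** *There is an absolute constant $C$ such that, for $\ell=K+\Delta$ with $\Delta\ge1$ and every unitarily invariant norm,*

$$\mathbb E\|H-\tilde H\|_\star\le\|H-H_K\|_\star+C\,\frac{\phi^*_{K+1}}{\Delta}\,\|A\|_\star .$$

*The same bound holds for $\tilde H_K$ with the first term doubled. Moreover, for $z,\omega\ge1$, with probability at least $1-2e^{-z}-\omega^{-\Delta}$,*

$$\|H-\tilde H\|_\infty\le\lambda_{K+1}(H)+74\,\omega\,(z+\ln K)\,\phi^*_{K+1}/\Delta .$$

In the operator norm, the additive term in expectation is therefore of order $\phi^*_{K+1}\ln(eK)/\Delta$. Our last theorem shows that one matrix attains the rates in all norms.

**Theorem 7.** *Let $K,\Delta\ge1$, $\ell=K+\Delta$ and $n\ge16\ell$. There is an $n\times n$ kernel matrix with $\Theta_K=0$, $\phi^*_{K+1}=n-K-1$ and $\|H-H_K\|_2=\sqrt{n-K}$ such that every unitarily invariant norm satisfies*

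$$\mathbb E\|H-\tilde H_K\|_\star\ge\mathbb E\|H-\tilde H\|_\star\ge2^{-11}\,\frac{n-K}{\Delta}\,\|A\|_\star .$$

*In particular, its expected relative Frobenius error is at least $2^{-11}\rho\sqrt{n-K}$.*

*For $\Delta=1$, the supremum of $\mathbb E\|H-\tilde H\|_2/\phi^*_{K+1}$ over matrices with the same three parameters is at least $2(1-K/n)\ln(K+1)$.*

The relative error of a rank $K$ approximation is always at least one. Consider the class $\Theta_K\le\sqrt{n-K}$ from Corollary 6 of Oglic & Gärtner (2017). For $n\ge16\ell$, the worst-case expected relative Frobenius error on this class is thus, up to absolute constants,

$$1+\sqrt{n-K}\cdot\begin{cases}\ln(eK/\Delta)/\sqrt\Delta,&1\le\Delta\le K,\\[2pt] \sqrt K/\Delta,&\Delta\ge K.\end{cases}$$

At $\Delta=1$, the leading constant $2$ in Corollary 5 is also optimal. Improving the original worst-case order therefore requires additional landmarks.

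## 4. Discussion

We begin with the closest earlier results and the origin of the tools we use. We then compare with determinantal sampling and with the limits of any selection of landmarks from the data.

### 4.1. Related Approaches

The strongest earlier guarantee we know for these landmarks comes from inserting Theorem 3(i)–(ii) into the argument of Oglic & Gärtner (2017). It gives an additive term of order $L\phi^*_{K+1}$, which (5) improves by a factor of order $\Delta/\sqrt m$. A better estimate of the potential cannot recover this gain. On the matrix of Theorem 7, even the optimal potential with $\ell$ centers is $n-\ell$.

Randomly pivoted Cholesky samples proportionally to $R_{ii}$. Its expected one-step residual is $R-R^2/\operatorname{tr}R$ (Chen et al., 2025), and sharper analyses are given by Epperly (2026) and Divan & Gilles (2026). Steinerberger (2024) studies the one-step decrease of the Frobenius norm under related pivoting rules. Our Lemma 8 is a calculation of this kind, transferred to K-means++ through (3). The approximate pivoting results of Divan & Gilles (2026) do not cover K-means++, since they require the sampling probabilities to be at most a fixed multiple of $R_{ii}/\operatorname{tr}R$.

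The continuous-time version of K-means++ used for Theorem 6 appears in Makarychev et al. (2020). The instance in Theorem 7 follows a pattern from clustering lower bounds, in which distant clusters compete with a reservoir of unhelpful samples (Arthur & Vassilvitskii, 2007; Kaplan & Naori, 2026). We grade the distances so that the instance is extremal in all norms at once.

### 4.2. K-DPP Nyström Method

For $\ell$ landmarks drawn from a determinantal point process, Li et al. (2016) bound the expected relative Frobenius error by $\frac{\ell+1}{\ell+1-K}\sqrt{n-K}$. This bound never falls below $\sqrt{n-K}$.

Take $K$ of order $\sqrt n$ and $\Theta_K\le\sqrt{n-K}$, the regime in which Oglic & Gärtner (2017) compare the two methods and obtain $\mathcal O(\sqrt n\ln n)$. With $2K$ landmarks, both the determinantal bound and the potential-based bound are $\mathcal O(\sqrt n)$. Corollary 5 gives $\mathcal O(n^{1/4})$ with the same number of landmarks.

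### 4.3. Limits of Landmark Selection

For $\ell\ge2K$, the additive term in (5) is at most $160\sqrt K\phi^*_{K+1}/\ell$. The block construction of Wang & Zhang (2013) shows that no selection of $\ell$ instances can guarantee a smaller order.

To see this, let $n=Kq\ge16\ell$ and let $H$ have $K$ diagonal blocks $I_q+\mathbf 1\mathbf 1^\top$. Then $\phi^*_{K+1}\le n-K$ and $\|H-H_K\|_2=\sqrt{n-K}$. A block containing $c<q$ landmarks has residual $I_{q-c}+\mathbf 1\mathbf 1^\top/(1+c)$, with top eigenvalue $(1+q)/(1+c)$. At least half of the blocks have $c\le2\ell/K$. Every selection therefore has Frobenius error at least $\sqrt{K/2}\;n/(3\ell)$.

Some dependence on the clustering cost is unavoidable for K-means++. Place $n-1$ distinct points on a line through the origin and one point off it. Then $H=H_2$, yet any $\ell<n$ samples miss the last point with positive probability. Ridge leverage score sampling (Musco & Musco, 2017) and randomly pivoted Cholesky have guarantees that depend only on the spectrum, and we do not claim to improve on these when $\Theta_K$ is large. Our lower bounds range over all kernel matrices, so a particular kernel may admit better rates.

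## References

Arthur, D. and Vassilvitskii, S. K-means++: The advantages of careful seeding. In *SODA*, 2007.

Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 2025.

Divan, R. and Gilles, M. A. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.

Epperly, E. N. W. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

Gittens, A. The spectral norm error of the naive Nyström extension. arXiv:1110.5305, 2011.

Kaplan, H. and Naori, D. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.

Kumar, S., Mohri, M., and Talwalkar, A. Sampling methods for the Nyström method. *JMLR*, 2012.

Li, C., Jegelka, S., and Sra, S. Fast DPP sampling for Nyström with application to kernel methods. In *ICML*, 2016.

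Makarychev, K., Reddy, A., and Shan, L. Improved guarantees for k-means++ and k-means++ parallel. In *NeurIPS*, 2020.

Musco, C. and Musco, C. Recursive sampling for the Nyström method. In *NeurIPS*, 2017.

Oglic, D. and Gärtner, T. Nyström method with kernel K-means++ samples as landmarks. In *ICML*, 2017.

Reddy, A. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.

Steinerberger, S. Randomly pivoted partial Cholesky: Random how? arXiv preprint, 2024.

Wang, S. and Zhang, Z. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 2013.

Williams, C. K. I. and Seeger, M. Using the Nyström method to speed up kernel machines. In *NeurIPS*, 2001.

Zhang, K., Tsang, I. W., and Kwok, J. T. Improved Nyström low-rank approximation and error analysis. In *ICML*, 2008.

## A. Proofs

### A.1. The Frobenius Norm

**Lemma 8.** *Fix $G\succeq0$ and $p\ge1$, and let $F(S)=\operatorname{tr}\big[(G^{1/2}R(S)G^{1/2})^p\big]$. Then $F$ is non-increasing in $S$. With $R=R(S)$ and $Q=R^{1/2}GR^{1/2}$,*

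$$\sum_iD_i(S)\big(F(S)-F(S+i)\big)\ge\operatorname{tr}(RQ^p).$$

*Proof.* Monotonicity follows from that of $R(S)$. Since $YY^\top$ and $Y^\top Y$ have the same nonzero eigenvalues, $F(S)=\operatorname{tr}Q^p$. For the same reason, if $R_{ii}>0$, then (1) gives $F(S+i)=\operatorname{tr}Q_i^p$, where $Q_i=(I-u_iu_i^\top)Q(I-u_iu_i^\top)$.

Let $(v_b)$ be an orthonormal basis of $u_i^\perp$ consisting of eigenvectors of $Q_i$. By Jensen's inequality,

$$F(S+i)=\sum_b(v_b^\top Qv_b)^p\le\sum_bv_b^\top Q^pv_b=F(S)-u_i^\top Q^pu_i .$$

By (3), the sum in the lemma is at least $\sum_{i:R_{ii}>0}R_{ii}\,u_i^\top Q^pu_i$. This equals $\operatorname{tr}(RQ^p)$, because $\sum_{i:R_{ii}>0}R_{ii}u_iu_i^\top=R$. ∎

**Proof of Proposition 1.** Put $\bar\phi=\mathbb E\,\phi(S_s)$, so that $\mathbb E\,\phi(S_h)\le\bar\phi$ for $h\ge s$. In each bound we may assume that the left side is positive. Quotients below are read as zero when $\phi(S_h)=0$, in which case the residual vanishes.

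*First bound.* Let $f_h=\|R(S_h)\|_2$ and $R=R(S_h)$. The Cauchy–Schwarz inequality and (3) give $f_h^4\le\operatorname{tr}R\cdot\operatorname{tr}R^3\le\phi(S_h)\operatorname{tr}R^3$. Apply Lemma 8 with $G=I$ and $p=2$, and use $f_h^2-f_{h+1}^2\le2f_h(f_h-f_{h+1})$. This yields

$$\mathbb E[f_h-f_{h+1}\mid S_h]\ge\frac{f_h^3}{2\phi(S_h)^2}.$$

Let $y_h=\mathbb Ef_h$. Hölder's inequality gives $y_h^3\le\mathbb E[f_h^3/\phi(S_h)^2]\,\bar\phi^2$, so $y_{h+1}\le y_h\big(1-y_h^2/(2\bar\phi^2)\big)$. Since $(1-x)^{-2}\ge1+2x$ on $[0,1)$,

$$y_{h+1}^{-2}\ge y_h^{-2}+\bar\phi^{-2}.$$

Summing over $s\le h<\ell$ and using $y_s\le\bar\phi$ proves the claim.

*Second bound.* Let $g_h=\|G^{1/2}R(S_h)G^{1/2}\|_2$ and $\gamma=\|G\|_2$. Work in an eigenbasis of $R=R(S_h)$, with eigenvalues $\mu_b$. Then $g_h^2=\sum_{b,c}G_{bc}^2\mu_b\mu_c$, and

$$\operatorname{tr}(RQ^2)=\sum_{b,c}G_{bc}^2\,\mu_b\mu_c\,\frac{\mu_b+\mu_c}2\ge\sum_{b,c}G_{bc}^2(\mu_b\mu_c)^{3/2}\ge\frac{g_h^3}{\gamma}.$$

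The last step is Jensen's inequality with weights $G_{bc}^2/\gamma^2$. As before, Lemma 8 gives

$$\mathbb E[g_h-g_{h+1}\mid S_h]\ge\frac{g_h^2}{2\gamma\phi(S_h)}.$$

Now let $y_h=\mathbb Eg_h$. The Cauchy–Schwarz inequality gives $y_{h+1}\le y_h\big(1-y_h/(2\gamma\bar\phi)\big)$, and hence $y_{h+1}^{-1}\ge y_h^{-1}+(2\gamma\bar\phi)^{-1}$. Finally, $g_s\le\operatorname{tr}(GR(S_s))\le\gamma\phi(S_s)$, so $y_s\le\gamma\bar\phi$. Summing completes the proof. ∎

**Proof of Proposition 2.** The two summands of $G$ have orthogonal ranges, so $\|G\|_2^2\le2K$. Put

$$T=H-H_K,\quad E=H-\tilde H_K,\quad t=\|T\|_2,\quad\eta=\|E\|_2,\quad g=\|G^{1/2}RG^{1/2}\|_2 .$$

Since $\tilde H_K$ is a best rank $K$ approximation of $\tilde H$, we have $\|E-R\|_2\le\|T-R\|_2$. Expanding the squares gives

$$\eta^2-t^2\le2\langle R,E-T\rangle .\tag{7}$$

Write all matrices in block form with respect to the range of $\Pi$ and its complement. The only nonzero block of $T$ is $T_{22}=H_{22}$. From $0\preceq E\preceq H$ we get $E_{22}\preceq T_{22}$. As $R_{22}\succeq0$, it follows that

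$$\langle R,E-T\rangle\le\langle R_{11},E_{11}\rangle+2\langle R_{12},E_{12}\rangle .$$

Replacing $E_{22}$ by $T_{22}$ keeps $E$ positive semidefinite. The standard characterization of positive semidefinite block matrices therefore gives $E_{12}=E_{11}^{1/2}\,\Gamma\,T_{22}^{1/2}$ with $\|\Gamma\|_\infty\le1$.

Set $b_1=\|R_{11}\|_2$ and $b_2=(\sqrt K/t)^{1/2}\|R_{12}T_{22}^{1/2}\|_2$, with $b_2=0$ if $t=0$. These are the norms of the $(1,1)$ and $(1,2)$ blocks of $G^{1/2}RG^{1/2}$, so $b_1^2+2b_2^2\le g^2$. Since $\operatorname{tr}E_{11}\le\sqrt K\eta$,

$$\langle R_{12},E_{12}\rangle\le\|R_{12}T_{22}^{1/2}\|_2\sqrt{\operatorname{tr}E_{11}}\le b_2\sqrt{t\eta}.$$

Consequently,

$$\langle R,E-T\rangle\le b_1\eta+2b_2\sqrt{t\eta}\le g\sqrt{\eta^2+2t\eta}\le g(\eta+t).$$

Together with (7), this gives $\eta\le t+2g$. ∎

**Proof of Theorem 4.** Apply Proposition 1 with $s=k+j$, so that $\ell-s+1=r$ and $\mathbb E\,\phi(S_s)\le\alpha(k,j)\phi_k^*$. Its first bound and (2) give the first term of the minimum in (4). Its second bound and Proposition 2 give the second term.

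For (5), take $k=K+1$ and $j=\lfloor\Delta/2\rfloor$, so that $r=\Delta-j\ge\Delta/2$. If $\Delta=1$, then $\alpha(k,j)\le2\ln K+5.4\le7L$. If $\Delta\ge2$, then $j\ge\Delta/3$ and

$$\alpha(k,j)\le2.62\big(1+\ln4+\ln(K/m)\big)\le7L .$$

For $\Delta\le K$, the additive term in (4) is thus at most $7\sqrt2\,\rho\,\phi^*_{K+1}$. For $\Delta\ge K$, it is at most $56\sqrt2\,\rho\,\phi^*_{K+1}$. Both constants are below $80$. Since the potential is non-increasing, we have also shown

$$\mathbb E\,\phi(S_{K+\Delta})\le7L\,\phi^*_{K+1}.\tag{8}$$

For (6), take $k=\lceil\ell/2\rceil$, $d=\ell-k+1\ge k$ and $j=\lfloor d/2\rfloor$. Then $r\ge d/2\ge\ell/4$. If $d=1$, then $k=1$ and $\alpha(k,j)=4$. Otherwise $j\ge k/3$ and $\alpha(k,j)\le2.62(1+\ln4)\le7$. The first bound of Proposition 1 now gives (6). ∎

**Proof of Corollary 5.** The projected centers of $C^*$ form a feasible set of $K+1$ centers. By Pythagoras' theorem, as in Proposition 3 of Oglic & Gärtner (2017),

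$$\phi^*_{K+1}\le\|H-H_K\|_1+\phi(C^*\mid U_K)\le\big(\sqrt{n-K}+\Theta_K\big)\|H-H_K\|_2 .$$

Insert this into (5), and into (4) with $k=K+1$ and $j=0$. ∎

### A.2. Unitarily Invariant Norms

Let $(S(\tau))_{\tau\ge0}$ be the finite Markov chain that starts from a uniform singleton and moves from $S$ to $S+i$ at rate $D_i(S)$. Its jump chain is K-means++, and we couple the two processes accordingly. Thus $S(\tau)\subseteq S_\ell$ if $|S(\tau)|\le\ell$, and $S_\ell\subseteq S(\tau)$ if $|S(\tau)|\ge\ell$.

Put $M(S)=\Pi R(S)\Pi$. The next two lemmas bound this matrix and the number of landmarks at a fixed time.

**Lemma 9.** *For $\tau,z>0$, with probability at least $1-2e^{-z}$,*

$$\lambda_j\big(M(S(\tau))\big)\le\frac{2e}{\tau}\big(z+\ln(K/j)\big)\quad\text{for all }j\le K.$$

*Proof.* Use Lemma 8 with $G=\Pi$. The matrix $Q$ then has rank at most $K$ and satisfies $Q\preceq R$, so

$$\operatorname{tr}(RQ^p)\ge\operatorname{tr}Q^{p+1}\ge K^{-1/p}(\operatorname{tr}Q^p)^{1+1/p}.$$

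Let $y(\tau)=\mathbb E\operatorname{tr}M(S(\tau))^p$. The forward equation and Jensen's inequality give $y'\le-K^{-1/p}y^{1+1/p}$. Thus $(y^{-1/p})'\ge K^{-1/p}/p$ while $y>0$, and $y(\tau)\le K(p/\tau)^p$.

Write $\lambda_j=\lambda_j(M(S(\tau)))$ and $Z=K^{-1}\sum_{j\le K}e^{\tau\lambda_j/(2e)}$. Since $p!\ge(p/e)^p$,

$$\mathbb EZ\le1+\sum_{p\ge1}\frac{(p/(2e))^p}{p!}\le2 .$$

By Markov's inequality, $Z\le e^z$ with probability at least $1-2e^{-z}$. The claim follows from $j\,e^{\tau\lambda_j/(2e)}\le KZ$. ∎

**Lemma 10.** *If $\phi_k^*>0$, then for all $\tau>0$ and $\Delta\ge1$,*

$$\Pr\big(|S(\tau)|\ge k+\Delta\big)\le\big(5e\,\phi_k^*\,\tau/\Delta\big)^\Delta .$$

*Proof.* Let $\mathcal P_1,\dots,\mathcal P_k$ be the cells of an optimal clustering. Let $\beta_b$ be five times the optimal cost of $\mathcal P_b$, and put $\phi_b(S)=\sum_{i\in\mathcal P_b}D_i(S)$. Fix $\theta\ge1$ and set $\kappa_b=(\theta-1)\beta_b$. For $y,\sigma\ge0$, define

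$$\begin{aligned}V_b(y,\sigma)&=e^{-y\sigma}\Big(1+\theta y\int_0^\sigma e^{(y+\kappa_b)v}\,dv\Big)\\&=\theta e^{\kappa_b\sigma}-(\theta-1)e^{-y\sigma}-\theta\kappa_b\int_0^\sigma e^{-yv}e^{\kappa_b(\sigma-v)}\,dv .\end{aligned}$$

The two expressions agree on evaluating the integrals. The second shows that $V_b$ is non-decreasing and concave in $y$. The first shows that $V_b>0$ and

$$V_b(y,0)=1,\qquad V_b(\beta_b,\sigma)=e^{\kappa_b\sigma},\qquad\partial_\sigma V_b=y\big(\theta e^{\kappa_b\sigma}-V_b\big).$$

With $c_b=|S\cap\mathcal P_b|$, define $\Psi=\prod_b\Psi_b$, where

$$\Psi_b(S,\sigma)=\begin{cases}e^{\kappa_b\sigma},&c_b=0,\\ \theta^{c_b-1}V_b(\phi_b(S),\sigma),&c_b\ge1.\end{cases}$$

Theorem 3(iii), together with the concavity and monotonicity of $V_b$, gives

$$\sum_{i\in\mathcal P_b}D_i(S)\big(\Psi_b(S+i,\sigma)-\Psi_b(S,\sigma)\big)\le\phi_b(S)\big(\theta^{c_b}e^{\kappa_b\sigma}-\Psi_b(S,\sigma)\big).$$

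The right side is zero if $c_b=0$ and equals $\partial_\sigma\Psi_b$ if $c_b\ge1$. In both cases it is at most $\partial_\sigma\Psi_b$. Adding a point of $\mathcal P_b$ does not increase any other factor of $\Psi$. Therefore

$$\sum_iD_i(S)\big(\Psi(S+i,\sigma)-\Psi(S,\sigma)\big)\le\partial_\sigma\Psi(S,\sigma),$$

and $v\mapsto\mathbb E\,\Psi(S(v),\tau-v)$ is non-increasing on $[0,\tau]$.

Given that the first landmark lies in $\mathcal P_b$, it is uniform there. The expected value of $\phi_b(S(0))$ is then twice the optimal cost of the cell, hence at most $\beta_b$. Jensen's inequality gives $\mathbb E\,\Psi(S(0),\tau)\le e^{(\theta-1)\mu}$, where $\mu=5\phi_k^*\tau$.

On the other hand, $\Psi(S,0)\ge\theta^{|S|-k}$. By Markov's inequality, the probability in the lemma is at most $\theta^{-\Delta}e^{(\theta-1)\mu}$. If $\mu<\Delta$, take $\theta=\Delta/\mu$. Otherwise the claim is trivial. ∎

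**Proof of Theorem 6.** Write $\phi^*=\phi^*_{K+1}$. If $\phi^*=0$, the residual vanishes almost surely by (8), so assume $\phi^*>0$. Let $P=P_{S_\ell}$, $R=R(S_\ell)$ and $M=M(S_\ell)$.

The matrices $R$ and $M$ have the same eigenvalues as $(I-P)H(I-P)$ and $(I-P)H_K(I-P)$, respectively. Hence

$$\|R\|_\star\le\|H-H_K\|_\star+\|M\|_\star .\tag{9}$$

Take $\tau=\Delta/(5e\omega\phi^*)$. By Lemma 10 with $k=K+1$, we have $S(\tau)\subseteq S_\ell$ except with probability $\omega^{-\Delta}$. On this event $M\preceq M(S(\tau))$. Since $10e^2<74$, Lemma 9 shows that, with probability at least $1-2e^{-z}-\omega^{-\Delta}$,

$$\lambda_j(M)\le74\,\omega\big(z+\ln(K/j)\big)\phi^*/\Delta\quad\text{for all }j\le K.\tag{10}$$

The case $j=1$, together with (9), proves the operator norm statement.

For the expectation bound, define

$$\xi=\max_{j\le K}\frac{\lambda_j(M)}{a_j},\qquad\zeta=\frac{\operatorname{tr}M}{\operatorname{tr}A}.$$

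Suppose $\Delta\ge2$. For $x\ge1$, use (10) with $z=x^{1/4}$ and $\omega=x^{3/4}$. Since $z+\ln(K/j)\le za_j$,

$$\Pr\big(\xi>74x\phi^*/\Delta\big)\le2e^{-x^{1/4}}+x^{-3/2}.$$

Integrating gives $\mathbb E\xi\le74\cdot51\,\phi^*/\Delta$.

Suppose $\Delta\le K$. Then $\operatorname{tr}A\ge\Delta L$, and $\operatorname{tr}M\le\phi(S_\ell)$. Thus (8) gives $\mathbb E\zeta\le7\phi^*/\Delta$.

By Ky Fan's dominance theorem, an inequality between all partial sums of ordered singular values implies the same inequality in every unitarily invariant norm. We distinguish three cases.

- If $\Delta=1$, then $A$ has rank one, so $\|M\|_\star\le\zeta\|A\|_\star$.
- If $2\le\Delta\le K$, then $\xi$ controls the partial sums of length at most $m$, and $\zeta$ controls the longer ones. So $\|M\|_\star\le(\xi+\zeta)\|A\|_\star$.
- If $\Delta>K$, then $m=K$, so $\|M\|_\star\le\xi\|A\|_\star$.

Taking expectations in (9) proves the bound with $C=4000$. The statement for $\tilde H_K$ follows from (2). ∎

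### A.3. The Lower Bound

**Proof of Theorem 7.** Put $N=n-K$ and

$$H=\operatorname{diag}(w_1,\dots,w_K,1,\dots,1),\qquad w_1\ge\dots\ge w_K>1 .$$

Call the first $K$ instances heavy and the others light. Clearly $\|H-H_K\|_2=\sqrt N$.

The feature vectors are orthogonal, so the cost of a cell is the sum of its diagonal entries minus their average. For $K+1$ cells, the averages sum to at most $w_1+\dots+w_K+1$. Equality holds exactly when the heavy instances are singletons. Hence $\phi^*_{K+1}=N-1$. Projection onto the top $K$ singular vectors sends all light instances to zero, so $\Theta_K=0$.

*Choice of weights.* Set

$$\tau=\frac{8\Delta}{N}\le\frac12,\qquad\pi_j=\frac{mj}{4K^2}\le\frac14,\qquad w_j=\frac{\ln(1/\pi_j)}{\tau}-1 .$$

Since $\ln(1/\pi_j)/\tau>2$, we have $w_j>1$ and $w_j\ge\ln(1/\pi_j)/(2\tau)$.

*The sampling process.* Condition on the first landmark being light, which has probability $N/n\ge15/16$. From then on, an unselected heavy instance $j$ has $D_j=w_j+1$, and an unselected light instance has $D_i=2$. In the chain of Section A.2, the remaining instances are therefore selected at independent exponential times.

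Let $I_j$ indicate that heavy instance $j$ is not in $S(\tau)$, so that $\mathbb EI_j=\pi_j$. Put $Y_J=\sum_{j\le J}I_j$, and let $B$ be the number of light instances in $S(\tau)$. The variable $B$ is independent of the $I_j$.

Since $1-e^{-2\tau}\ge\tau$, we have $\mathbb EB\ge8\Delta$. Also $\operatorname{Var}B\le\mathbb EB$, so Chebyshev's inequality gives $\Pr(B\ge2\Delta)\ge7/9$.

If $B\ge2\Delta$ and $Y_K\le m$, then $|S(\tau)|=B+K-Y_K\ge\ell$, and so $S_\ell\subseteq S(\tau)$. In that case, every $w_j$ with $I_j=1$ is an entry of the diagonal matrix $R=R(S_\ell)$.

*Partial sums of eigenvalues.* Fix an integer $1\le r\le m$. Put $x=K\sqrt{r/m}\in[1,K]$ and $J=\lfloor x\rfloor$. Then $x^2/2\le J(J+1)\le2x^2$, so

$$\frac r{16}\le\mathbb EY_J=\frac{mJ(J+1)}{8K^2}\le\frac r4,\qquad\mathbb EY_K\le\frac m4 .$$

We have the pointwise inequality

$$\min\{r,Y_J\}\,\mathbf 1\{Y_K\le m\}\ge Y_J\Big(1-\frac{Y_J-1}{r}-\frac{Y_K-1}{m}\Big).$$

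Indeed, the right side is at most $Y_J$, and it is non-positive if $Y_J>r$ or $Y_K>m$. By independence, $\mathbb E[Y_J(Y_{J'}-1)]\le\mathbb EY_J\,\mathbb EY_{J'}$ for $J'\in\{J,K\}$. The right side thus has expectation at least $\mathbb EY_J/2\ge r/32$.

Moreover, since $m\le K$,

$$w_J\ge\frac1{2\tau}\ln\frac{4K}{\sqrt{rm}}\ge\frac{N}{32\Delta}\ln\frac{16K}{r}.$$

Remove the conditioning, using $\frac{15}{16}\cdot\frac79\ge\frac12$. We obtain

$$\mathbb E\sum_{j\le r}\lambda_j(R)\ge\frac12\cdot\frac r{32}\cdot\frac N{32\Delta}\ln\frac{16K}r\ge2^{-11}\frac N\Delta\sum_{j\le r}a_j .$$

The last step uses $\sum_{j\le r}a_j=r\ln(eK)-\ln r!\le r\ln(e^2K/r)$.

For $r>m$, the partial sums of the eigenvalues of $A$ no longer grow, so the comparison holds for every $r$. Convexity of the norm and Ky Fan's theorem now give

$$\mathbb E\|R\|_\star\ge\big\|\operatorname{diag}\big(\mathbb E\lambda_1(R),\dots,\mathbb E\lambda_n(R)\big)\big\|_\star\ge2^{-11}\frac N\Delta\|A\|_\star .$$

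The claim for $\tilde H_K$ follows from (2). The Frobenius claim follows from $\|A\|_2\ge L\sqrt m$.

*The constant for $\Delta=1$.* Take instead $w_1=\dots=w_K=w$, and again condition on a light first landmark. The error is at least $w$ unless all $K$ remaining samples are heavy. Therefore

$$\mathbb E\|R\|_2\ge\frac Nn\,w\Big(1-\prod_{u=1}^K\frac{u(w+1)}{u(w+1)+2(N-1)}\Big).$$

As $w\to\infty$, the right side tends to

$$\frac Nn\cdot2(N-1)\sum_{u=1}^K\frac1u\ \ge\ 2\Big(1-\frac Kn\Big)\ln(K+1)\,\phi^*_{K+1}.\qquad∎$$
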